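# A Short Analysis of Network Reconfiguration by Randomized Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the end-to-end guarantee of Talkington, Ostrovskii and Molzahn for their network reconfiguration algorithm, which runs the Frank–Wolfe method on switching probabilities and then samples a configuration. We track the reciprocal of the congestion, which is a minimum of quadratic forms. The parallelogram law bounds its gain in one step, and the losses add up to the logarithm of a determinant ratio. No derivative of the congestion, smoothness constant or duality gap is needed. The rounding step reduces to Jensen's inequality in one variable. The only result we import is the Laplacian solver that the algorithm calls. The proof covers inexact solves and arbitrary weights and demands. On simple graphs with $n$ nodes, $m$ edges and edge budget $q$, it improves the running time for relative accuracy $\alpha$ from $\tilde O(mq/\alpha)$ to $\tilde O(mn/\alpha)$.

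## 1 Introduction

Let $G=(V,E,w)$ be an undirected multigraph with $n\ge2$ nodes, $m$ edges and weights $w_e\ge0$. Let $d\perp\mathbf 1$ be a nonzero vector of demands. For an edge $e=\{i,j\}$, let $a_e$ be the difference of the $i$th and $j$th coordinate vectors. A switching vector $s\in[0,1]^m$ determines the Laplacian $L_s=\sum_e s_ew_ea_ea_e^\top$. Given a backbone $T\subseteq E$ and a budget $q$, the reconfiguration problem is

$$
\begin{aligned}
\min_{s\in\{0,1\}^m}\quad&\varphi(s):=d^\top L_s^\dagger d&&\text{(Congestion)}\\
\text{s.t.}\quad&s_e=1\quad\text{for all }e\in T,&&\text{(Backbone)}\\
&\|s\|_1\le q.&&\text{(Budget)}
\end{aligned}
$$

Talkington, Ostrovskii and Molzahn [11] proposed the algorithm RandReconfig for this problem. Their main result [11, Theorem 4] says that, in time $\tilde O(mq/\alpha)$, it finds a fractional solution within a factor $1+\alpha$ of optimal and rounds it to a configuration with $q$ edges in expectation. With probability at least $1-\delta$, the rounding loses at most a factor $1/(1-\varepsilon)$, where $\varepsilon\lesssim\sqrt{\log(n/\delta)}$. We prove this result, for the same algorithm, as Theorem 3.

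### 1.1 Motivation

The proof in [11] computes the gradient and Hessian of $\varphi$ and bounds the Hessian through effective resistances. It then invokes the convergence theory of the Frank–Wolfe gap, converts the gap into an approximation ratio, and applies the matrix Chernoff inequality. We know of no other proof.

The Hessian bound also needs repair. Lemma 4 of [11] asserts that $\|\nabla^2\varphi\|_{\rm op}\le2\max\varphi$. Take the backbone path $1$–$2$–$3$ with both weights equal to $2$, add the chord $\{1,3\}$ with weight $w$ and switching value $s$, and let $d=(1,0,-1)$. Then $\varphi=1/(1+ws)\le1$, but its second derivative at $s=0$ is $2w^2$. So the smoothness constant depends on the weights, while the claimed running time does not.

Working with $1/\varphi$ removes the need for smoothness. Under the extra normalizations used inside the proof in [11], convergence takes a few lines (see the remark after Theorem 1). A determinant potential removes those normalizations.

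### 1.2 Related work

The algorithm and the statement are due to [11]. None of that paper's lemmas is used here.

**Graph algorithms.** Christiano, Kelner, Mądry, Spielman and Teng [4] measured the progress of a flow algorithm by the growth of electrical energy under reweighting. Ene and Vladu [5] developed this idea for reweighted least squares, including a version for the reciprocal of the energy. Our Lemma 1 is an estimate of this kind that allows an approximate minimizer. Chan, Lau, Schild, Wong and Zhou [3] studied a closely related relaxation for a single source and sink.

**Randomized algorithms.** Theorem 2 is a known case of Tropp's matrix Chernoff bound [12], whose proof rests on Lieb's concavity theorem. We give a direct proof. It uses the trace exponential method of Ahlswede and Winter [2] and a standard second-derivative estimate, of the type used by Nesterov [10]. Tropp [13] also analyzes sums of fixed matrices with random scalar coefficients, using Stahl's theorem.

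**Algorithmic tools.** Wang, Abernethy and Levy [14] interpret Frank–Wolfe with steps $2/(t+2)$ as follow-the-leader with linearly growing weights. Identity (4) below takes the same view. Telescoping log-determinants is a familiar device in online learning; see Hazan, Agarwal and Kale [6]. Frank–Wolfe methods for experimental design objectives that lack a Lipschitz gradient were analyzed, with other step sizes, by Khachiyan [7], Ahipaşaoğlu [1], and Zhao and Freund [15]. Our contribution is to combine the energy estimate with a determinant potential, which gives a relative error bound independent of the weights.

## 2 Preliminaries

All matrices act on the $(n-1)$-dimensional space $\mathbf 1^\perp$. Inverses, traces, determinants and the order $\preceq$ refer to this space. Thus $\lambda_2(L)$ is the least eigenvalue of a Laplacian $L$ there. We write $\|x\|_M^2=x^\top Mx$.

**Definition 2.1 (Conductance).** Let $\mathcal X=\{x\perp\mathbf 1:d^\top x=1\}$. The *conductance* of $M\succ0$ is
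$$
c(M):=\min_{x\in\mathcal X}\|x\|_M^2=\frac1{d^\top M^{-1}d}.\tag{1}
$$

The equality holds because $(d^\top x)^2\le\|x\|_M^2\,d^\top M^{-1}d$ by Cauchy–Schwarz, with equality when $x$ is a multiple of $M^{-1}d$. By (1), $c$ is nondecreasing for the order $\preceq$, and $c(\beta M)=\beta c(M)$ for $\beta>0$.

### 2.1 Relaxed problem formulation

**Assumption 1.** The backbone is connected and spanning, so that $L_T:=L_{\mathbf 1_T}\succ0$. The budget is an integer with $|T|\le q\le m$.

The relaxed feasible set is
$$
S=\{s\in[0,1]^m:\ s_e=1\text{ for }e\in T,\ \|s\|_1\le q\}.
$$
Let $s_\star$ minimize $\varphi$ over $S$. Its value is at most the integral optimum. All our claims are invariant under rescaling $d$, so in the analysis we take $\varphi(s_\star)=1$. Then
$$
c(L_s)=1/\varphi(s)\le1=c(L_{s_\star})\qquad\text{for all }s\in S.\tag{2}
$$

### 2.2 A structural property of conductance

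The next lemma bounds the gain from adding a matrix $B$ in terms of the energy that $B$ assigns to a near-minimizer.

**Lemma 1 (Conductance gain).** *Let $N\succ0$ and $0\preceq B\preceq\lambda N$ with $\lambda>0$. If $x\in\mathcal X$ satisfies $\|x\|_N^2\le c(N)+1$, then*
$$
c(N+B)\ge c(N)-1+\frac{\|x\|_B^2}{1+2\lambda}.
$$

See Appendix A.1 for the proof.

## 3 Main Results

### 3.1 Approximation primitives

**Fast Laplacian solver (Kyng and Sachdeva [9]; see also [8]).** *Let $L$ be the Laplacian of a connected weighted graph with $n$ nodes and at most $m$ edges. Let $d\perp\mathbf 1$ and $\tau,p\in(0,1/2]$. There is an algorithm $\mathsf{Solve}(L,d)$ that runs in time $m\operatorname{polylog}(n/p)\log(1/\tau)$ and, with probability at least $1-p$, returns $\hat x\perp\mathbf 1$ with*
$$
\|\hat x-L^{-1}d\|_L\le\tau\|L^{-1}d\|_L.\tag{3}
$$

We analyze the listing in [11, Algorithm 2]. It uses the linear minimization step of [11, Corollary 3.1] and the independent rounding of [11, Theorem 2], with $p_{\min}=0$ as in the theorem to be proved.

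> **RandReconfig.** Fix $K\ge2$ and $s_0\in S$, for example $s_0=\mathbf 1_T$. Run every solve with $\tau=1/K$ and $p=\delta/(n(K+1))$.
>
> For $t=0,\dots,K-1$:
> 1. Compute $\hat x_t=\mathsf{Solve}(L_{s_t},d)$.
> 2. Let $v_t$ be the indicator of $T$ together with the $q-|T|$ other edges for which $w_e(a_e^\top\hat x_t)^2$ is largest.
> 3. Set $s_{t+1}=\frac t{t+2}s_t+\frac2{t+2}v_t$.
>
> Draw $\tilde s_e\sim\mathsf{Ber}((s_K)_e)$ independently. Return $\tilde s$ and $\mathsf{Solve}(L_{\tilde s},d)$.

After rescaling, step 3 simply adds a matrix:
$$
M_{t+1}=M_t+B_t,\qquad\text{where}\quad M_t:=\binom{t+1}2L_{s_t},\quad B_t:=(t+1)L_{v_t}.\tag{4}
$$
By (2), $c(M_t)\le\binom{t+1}2$. Our goal is to show that this is nearly an equality at $t=K$. The next lemma contains all that we need from steps 1 and 2.

**Lemma 2 (Approximate voltages).** *Let $1\le t<K$, and suppose that $\hat x_t$ satisfies (3). Then $x_t:=\hat x_t/(d^\top\hat x_t)$ is a well-defined point of $\mathcal X$, and*
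$$
\|x_t\|_{M_t}^2\le c(M_t)+\tfrac12,\qquad g_t:=\|x_t\|_{L_{v_t}}^2=\max_{s\in S}\|x_t\|_{L_s}^2\ge1.
$$

See Appendix A.2 for the proof.

### 3.2 Frank–Wolfe with randomized rounding

By Lemmas 1 and 2, step $t$ gains about $t$ in conductance unless $B_t$ is large compared with $M_t$ in some direction. In that case the determinant grows, which cannot happen often.

**Theorem 1 (Relative convergence).** *If $\hat x_1,\dots,\hat x_{K-1}$ satisfy (3), then*
$$
\frac{\varphi(s_\star)}{\varphi(s_K)}\ge1-\frac{12\,n\log(qK)}K.
$$

See Appendix A.3 for the proof. From now on, let $R=2\max_ew_e$.

*Remark.* The proof in [11] assumes $\lambda_2(L_T)\ge1$ and treats $R$ as a constant. In that setting the determinant is unnecessary. We have $L_{v_t}\preceq qR\,I\preceq qR\,L_{s_t}$, so $B_t\preceq(2qR/t)M_t$. Lemmas 1 and 2 give $c(M_{t+1})\ge c(M_t)+t-8qR$, and summing over $1\le t<K$ gives
$$
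\varphi(s_\star)/\varphi(s_K)\ge1-(2+16qR)/K.
$$
This uses only $c(M_{t+1})\ge c(M_t+B_t)$. It therefore also covers the monotone variant, which rejects steps that increase $\varphi$. That variant is named in [11], although the listing there accepts every step.

**Theorem 2 (Rounding).** *Let $s\in S$, let $r=R/\lambda_2(L_s)$, and draw $\tilde s_e\sim\mathsf{Ber}(s_e)$ independently. For every $\varepsilon>0$,*
$$
\Pr\big[L_{\tilde s}\not\succeq(1-\varepsilon)L_s\big]\le(n-1)\exp\big(-\varepsilon^2/(2r)\big).
$$

See Appendix A.4 for the proof.

### 3.3 Approximation guarantee

**Theorem 3 (End-to-end guarantee).** *Let $\alpha,\delta\in(0,1)$, and let $K\ge2$ be the least integer with $K\ge24\alpha^{-1}n\log(qK)$. Then RandReconfig returns $\tilde s\in\{0,1\}^m$ that contains the backbone and satisfies $\mathsf E\|\tilde s\|_1=q$. With probability at least $1-\delta$,*
$$
(1-\varepsilon)\,\varphi(\tilde s)\le\varphi(s_K)\le(1+\alpha)\,\varphi(s_\star),\qquad\varepsilon=\sqrt{\frac{2R\log(n/\delta)}{\lambda_2(L_{s_K})}}.\tag{5}
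$$
*The running time is $\tilde O(mq/\alpha)$, and it is $\tilde O(mn/\alpha)$ if $G$ is simple. Here $\tilde O$ hides polylogarithmic factors in $n$ and in the solver parameters $1/\tau$ and $1/p$. None of these depends on $w$ or $d$.*

See Appendix A.5 for the proof.

*Remark.* Theorem 3 contains [11, Theorem 4] and does not need its hypothesis $\|d\|_{L_T}^2\le1$. The inequalities stated there are (5) divided by $1-\varepsilon$, which presupposes $\varepsilon<1$. The estimate $\varepsilon\lesssim\sqrt{\log(n/\delta)}$ follows under the conventions of the proof in [11], since then $\lambda_2(L_{s_K})\ge\lambda_2(L_T)\ge1$ and $R$ is absorbed into the constant.

The printed statement also follows without those conventions. We always have $\varphi(\tilde s)\le\varphi(\mathbf 1_T)$, so (5) remains true with $\varepsilon$ replaced by $\min\{\varepsilon,\,1-\varphi(s_K)/\varphi(\mathbf 1_T)\}$. This number is less than $1$, and hence less than $\sqrt{2\log(n/\delta)}$.

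## 4 Conclusion

The guarantee for randomized switching follows from one inequality for conductances, a telescoping determinant and a scalar concavity argument. The fractional phase needs $O(\alpha^{-1}n\log(nq/\alpha))$ inexact solves, whatever the weights. As in [11], the rounding bound is informative only when single edge weights are small compared with the algebraic connectivity of the fractional solution. We do not know whether the logarithm in Theorem 1 is necessary.

## A Proofs

### A.1 Proof of Lemma 1

Let $y\in\mathcal X$. Since $(x+y)/2\in\mathcal X$, the parallelogram law gives
$$
\|y\|_N^2=2\Big\|\frac{x+y}2\Big\|_N^2-\|x\|_N^2+\frac12\|x-y\|_N^2\ge c(N)-1+\frac1{2\lambda}\|x-y\|_B^2.
$$
By the Cauchy–Schwarz and triangle inequalities,
$$
\frac1{2\lambda}\|x-y\|_B^2+\|y\|_B^2\ge\frac{(\|x-y\|_B+\|y\|_B)^2}{2\lambda+1}\ge\frac{\|x\|_B^2}{1+2\lambda}.
$$
Add $\|y\|_B^2$ to the first display, apply the second, and minimize over $y$. ∎

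### A.2 Proof of Lemma 2

Write $L=L_{s_t}$. Squaring and expanding (3), and then using the AM–GM inequality, gives
$$
2d^\top\hat x_t\ge\|\hat x_t\|_L^2+(1-\tau^2)\varphi(s_t)\ge2\|\hat x_t\|_L\sqrt{(1-\tau^2)\varphi(s_t)}.
$$
Hence $d^\top\hat x_t>0$ and $\|x_t\|_L^2\le c(L)/(1-\tau^2)$. Since $\tau=1/K$ and $c(M_t)\le\binom K2$,
$$
\|x_t\|_{M_t}^2\le c(M_t)+\frac{c(M_t)}{K^2-1}\le c(M_t)+\frac12.
$$
Next, $\|x_t\|_{L_s}^2=\sum_es_ew_e(a_e^\top x_t)^2$ is linear in $s$ with nonnegative coefficients, so step 2 maximizes it over $S$. Its value at $s_\star$ is at least $c(L_{s_\star})=1$. ∎

### A.3 Proof of Theorem 1

If $q=|T|$, then $S$ is a single point and there is nothing to prove. So assume $q>|T|$, which implies $q\ge n$.

We first add a small fixed matrix to $M_t$, so that the growth of the determinant is bounded independently of the weights. Let $H$ be the Laplacian of $G$ after keeping only one heaviest edge between each adjacent pair of nodes. Then $L_s\preceq qH$ for all $s\in S$. For $t\ge1$, define
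$$
N_t=M_t+\frac H{n^2K},\qquad\ell_t=\log\frac{\det N_{t+1}}{\det N_t}>0,\qquad\sigma_t=\sum_{i=1}^{t-1}(i-2K\ell_i).
$$
For every edge $e$ we have $\mathbf 1_{T\cup\{e\}}\in S$, so $w_e(a_e^\top x_t)^2\le g_t$ by Lemma 2. Since $H$ has fewer than $n^2/2$ edges, the same lemma gives
$$
\|x_t\|_{N_t}^2\le c(M_t)+\frac12+\frac{g_t}{2K}.\tag{6}
$$

We show by induction that, for $1\le t\le K$,
$$
c(N_t)\ge\sigma_t\qquad\text{and}\qquad c(M_t)\ge\sigma_t-t.\tag{7}
$$
Both hold at $t=1$, where $\sigma_1=0$. Suppose they hold at some $t<K$. If $\ell_t>1/2$, then $\sigma_{t+1}<\sigma_t$, so both persist by the monotonicity of $c$.

Now let $\ell_t\le1/2$, and put $\lambda=\exp(\ell_t)-1<1$. By (4), $N_{t+1}=N_t+B_t$. The eigenvalues of $I+N_t^{-1/2}B_tN_t^{-1/2}$ are all at least $1$ and have product $1+\lambda$, so $B_t\preceq\lambda N_t$. Together with (6), this yields
$$
(t+1)g_t=\|x_t\|_{B_t}^2\le\|x_t\|_{N_t}^2\le\binom{t+1}2+\frac12+g_t.
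$$
Thus $g_t\le t+1\le K$, and (6) becomes
$$
c(N_t)\le\|x_t\|_{N_t}^2\le c(M_t)+1\le c(N_t)+1.\tag{8}
$$
So Lemma 1 applies to $N_t$, $B_t$ and $x_t$. We have $\|x_t\|_{B_t}^2\ge t+1$ and $(1+2\lambda)^{-1}\ge(1+\lambda)^{-2}=\exp(-2\ell_t)\ge1-2\ell_t$. Therefore
$$
c(N_{t+1})\ge\sigma_t-1+(t+1)(1-2\ell_t)\ge\sigma_{t+1}.
$$
Also, (8) gives $c(M_{t+1})\ge c(M_t)\ge\sigma_t-1\ge\sigma_{t+1}-(t+1)$. This proves (7).

Finally, $N_1\succeq H/(n^2K)$ and $N_K\preceq\big(q\binom{K+1}2+1\big)H\preceq qK^2H$. Hence
$$
\Lambda:=\sum_{t=1}^{K-1}\ell_t=\log\frac{\det N_K}{\det N_1}\le(n-1)\log(qn^2K^3)\le3n\log(qK)-1.
$$
By (7),
$$
c(M_K)\ge\binom K2-2K\Lambda-K=\binom{K+1}2-2K(1+\Lambda).
$$
Dividing by $\binom{K+1}2$ gives $1/\varphi(s_K)\ge1-12n\log(qK)/K$. ∎

### A.4 Proof of Theorem 2

Let $A$ be symmetric and $0\preceq Y\preceq I$. For $u\in\mathbb R$, put $X=A+uY$ and $h(u)=\operatorname{tr}\exp X$. Then $h'(u)=\operatorname{tr}(Ye^X)\ge0$. Apply Duhamel's formula $\frac d{du}e^X=\int_0^1e^{\beta X}Ye^{(1-\beta)X}\,d\beta$ in an orthonormal eigenbasis of $X$, with eigenvalues $\mu_i$. By convexity of the exponential, and since $Y^2\preceq Y$,
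$$
h''(u)=\sum_{i,j}Y_{ij}^2\int_0^1e^{\beta\mu_i+(1-\beta)\mu_j}\,d\beta\le\sum_{i,j}Y_{ij}^2\,\frac{e^{\mu_i}+e^{\mu_j}}2=\operatorname{tr}(Y^2e^X)\le h'(u).
$$
So $z\mapsto h(\log z)$ is nondecreasing and concave. For $\xi\sim\mathsf{Ber}(b)$ and $\theta\in\mathbb R$, Jensen's inequality and $\log(1+z)\le z$ give
$$
\mathsf E\,h(\theta\xi)\le h\big(\log\mathsf E\,e^{\theta\xi}\big)\le h\big(b(e^\theta-1)\big).\tag{9}
$$

Now let $Y_e=r^{-1}w_eL_s^{-1/2}a_ea_e^\top L_s^{-1/2}$ and $Z=\sum_e\tilde s_eY_e$. Then $\sum_es_eY_e=I/r$. Also $0\preceq Y_e\preceq I$, because $w_ea_e^\top L_s^{-1}a_e\le2w_e/\lambda_2(L_s)\le r$. Apply (9) with $\theta=-\varepsilon$ to one edge at a time, conditioning on the others. This gives
$$
\mathsf E\operatorname{tr}\exp(-\varepsilon Z)\le\operatorname{tr}\exp\Big((e^{-\varepsilon}-1)\sum_es_eY_e\Big)\le(n-1)\exp\Big(\frac{-\varepsilon+\varepsilon^2/2}r\Big).
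$$
If $L_{\tilde s}\not\succeq(1-\varepsilon)L_s$, then $Z$ has an eigenvalue below $(1-\varepsilon)/r$, and so $\operatorname{tr}\exp(-\varepsilon Z)>\exp((-\varepsilon+\varepsilon^2)/r)$. Markov's inequality gives the stated bound. ∎

### A.5 Proof of Theorem 3

Since $s_1=v_0$, the vector $s_K$ is a convex combination of $v_0,\dots,v_{K-1}$. Each of these contains $T$ and has exactly $q$ ones, whatever the solver returns. Hence $\tilde s$ contains $T$ and $\mathsf E\|\tilde s\|_1=q$.

With probability at least $1-\delta/n$, all $K+1$ solves satisfy (3). In that case Theorem 1 gives $\varphi(s_\star)/\varphi(s_K)\ge1-\alpha/2\ge1/(1+\alpha)$.

Conditionally on $s_K$, Theorem 2 gives $L_{\tilde s}\succeq(1-\varepsilon)L_{s_K}$ except with probability at most $(n-1)\delta/n$. By (1), this inequality implies $(1-\varepsilon)\varphi(\tilde s)\le\varphi(s_K)$. A union bound proves (5).

Each iteration takes one solve and $O(m)$ further operations, using linear-time selection in step 2. So the total time is $\tilde O(mK)$. By the minimality of $K$, we have $K=O(\alpha^{-1}n\log(q/\tau))$. This is $\tilde O(q/\alpha)$, because $n\le q+1$ and $n\log q\le n\log n+q$. If $G$ is simple, then $q\le n^2$ and $K=\tilde O(n/\alpha)$. ∎
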